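# Sequential Density Power Divergence Rank Selection Is Inconsistent at Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust singular value decompositions are commonly computed one component at a time, and the rank is then chosen by penalizing the successive objective values. The Divergence Information Criterion for Matrix Rank (DICMR) is built on such a fit, and its theory compares rank zero with rank one. This paper shows that no deterministic penalty constant makes the sequential criterion consistent at rank two. We assume Gaussian noise and a Gaussian model density, and that each rank-one step is solved globally up to a vanishing tolerance. As the noise level tends to zero, every finite, strictly decreasing, convex sequence with an explicit starting value and range is the limiting sequence of objective values of a bounded, incoherent signal of each rank $r\ge2$. Suppose next that the penalty $\lambda$ per component vanishes, and that the noise level, tolerance and inverse dimension are below a fixed power of $\lambda$. Then the criterion selects rank zero for one signal of rank three. For another it selects a rank of order $1/\lambda$, the largest order possible, if the search range permits. Finally, vanishing penalties also fail for a two-by-two block signal with positive entries at a fixed signal-to-noise ratio.

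*Keywords:* Robust Singular Value Decomposition, Deflation, Model Selection, Lower Bounds.

## 1 Introduction

The classical singular value decomposition (SVD) can be computed by deflation. One finds the best rank-one approximation, subtracts it, and repeats. Each step lowers the rank by one, so deciding between ranks $k$ and $k+1$ amounts to deciding between ranks zero and one for a residual matrix. Several robust versions of the SVD keep this scheme and replace the squared error by a robust loss.

Roy et al. (2025) base their rank criterion, DICMR, on one such method, rSVDdpd, which minimizes a density power divergence (DPD). They study the choice between ranks zero and one. In their Section 4.1 they argue that, because the components are estimated sequentially, this case should represent higher ranks under suitably modified assumptions.

We ask how far this reduction can be taken, allowing the penalty constant to be chosen freely. For bounded signals with large singular values, it stops at rank one. A globally optimal robust step applied to a rank-two matrix can leave a smaller copy of the same problem. This can happen any prescribed number of times, with prescribed small, decreasing improvements in the objective. The failure needs neither outliers nor a misspecified noise law, and it persists however small the noise is.

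### 1.1 Mathematical Description of the Problem

We observe the $n\times p$ matrix
$$X=L+\sigma N, \tag{1}$$
where $L$ is deterministic and $N$ has independent standard normal entries. This is the model of Roy et al. (2025) with no sparse component and with the dimension factor absorbed into $\sigma$. All limits are taken as $n,p\to\infty$ with $n/p$ converging to a positive finite number. Both $L$ and $\sigma>0$ may depend on $n$.

We call $L$ a *strong signal of rank $r$* if its entries are bounded by $3$, its rank is $r$ for large $n$, and its $r$-th singular value is at least a positive constant times $\sqrt{np}$. Such a signal is incoherent. When $\sigma\to0$, thresholding the classical singular values recovers its rank.

### 1.2 Organization of the paper

Section 2 reviews related work, and Section 3 defines the sequential criterion. Section 4 gives three results: a construction of prescribed objective values at every rank $r\ge2$, a sharp bound on the selected rank for slowly vanishing penalties, and an example at a fixed signal-to-noise ratio. Section 5 concludes. All proofs are in the Appendix.

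## 2 Existing Literature

### 2.1 Penalization Methods

For least squares and strong factors, Bai and Ng (2002) showed that penalties which vanish sufficiently slowly select the rank consistently. Criteria based on the DPD of Basu et al. (1998) were developed in fixed dimension by Karagrigoriou and Papaioannou (2008) and Kurata and Hamada (2018). In that setting, overfitting can be removed by enlarging the penalty (Kurata and Hamada, 2020). Our results show that this remedy is not available for sequential matrix fits.

### 2.2 Sequential Approaches

Robust rank-one fits are applied successively by Liu et al. (2003), Zhang et al. (2013) and Roy et al. (2024). Han et al. (2024) show that fits with unbounded entrywise losses break down under a few outliers. In our setting the loss is bounded and there are no outliers.

Sequential and joint optimization are known to differ outside matrix least squares. Stegeman and Comon (2010) show that subtracting a best rank-one approximation can increase the rank of a tensor. Fries et al. (2026) show that the two approaches differ for worst-case principal components. We know of no earlier result for a robust entrywise matrix loss that prescribes the objective values at a fixed rank, or that determines the order of the resulting error in the selected rank.

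### 2.3 Other Related Work

Theorem 1 is similar in form to the result of Greenbaum et al. (1996) that GMRES can have any nonincreasing convergence curve. Its proof uses rank-one matrices that reproduce a row and a column while diverging at their intersection. This device comes from work on matrix rigidity and ill-posedness (Kumar et al., 2014; Tanner et al., 2019). We also use the standard cycle obstruction to rank-one completion, and we count sign patterns of low-rank matrices as in Srebro et al. (2005).

## 3 The Sequential Divergence Information Criterion

Fix $\alpha>0$, and put $\gamma_0=(1+\alpha)^{-1/2}$ and $\gamma_1=1+1/\alpha$. Write the scale parameter as $s\sigma$. Up to a positive factor that affects no minimizer, the DPD objective for the Gaussian model density is
$$H(M,s)=s^{-\alpha}\Big[\gamma_0-\frac{\gamma_1}{np}\sum_{i,j}\exp\Big\{-\frac{\alpha(X_{ij}-M_{ij})^2}{2s^2\sigma^2}\Big\}\Big]. \tag{2}$$

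**Definition 1.** A *sequential fit with tolerance $\eta\ge0$* starts from $M^0=0$ and a scale $s_0$ with $H(0,s_0)\le\inf_sH(0,s)+\eta$. For $k\ge1$ it sets $M^k=M^{k-1}+F^k$, where $\operatorname{rank}F^k\le1$ and
$$H(M^k,s_k)\le\inf_{\operatorname{rank}F\le1,\ s>0}H(M^{k-1}+F,s)+\eta .$$
We write $H_k=H(M^k,s_k)$.

Given a deterministic penalty $\lambda=\lambda_n\ge0$, the estimate $\hat r$ is a minimizer of
$$\mathrm{DICMR}_\lambda(k)=H_k+k\lambda s_k^{-\alpha},\qquad 0\le k\le r_{\max}, \tag{3}$$
where we take $r_{\max}\le\sqrt n$. Roy et al. (2025) use $\lambda=\frac{n+p}{2np}\big(\frac{1+\alpha}{1+2\alpha}\big)^{3/2}$. Since $H_k\ge-\gamma_1s_k^{-\alpha}$, the criterion is positive when $k\lambda>\gamma_1$. Hence, for any data matrix with $H_0<0$,
$$\hat r\le\gamma_1/\lambda. \tag{4}$$

The tolerance also accommodates orthogonality constraints on the components. Any vector can be made orthogonal to $k-1$ given vectors by changing at most $k-1$ coordinates. For scales bounded away from zero, as they are in all our results, this changes (2) by $O(k/n)$. Definition 1 does not cover an iteration that stops at a poor local minimum, nor a method that refits all components jointly.

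To describe the limits of $H_k$, let $z(s)=s/\sqrt{s^2+\alpha}$ and
$$h(q,s)=s^{-\alpha}\{\gamma_0-\gamma_1z(s)q\},\qquad h(q)=\inf_{s>0}h(q,s).$$
The value $h(q)$ arises when a fraction $q$ of the signal entries is fitted exactly and the others are missed by much more than $\sigma$.

**Lemma 1.** *For $q\in[2/5,1]$, the function $h(q,\cdot)$ has a unique minimizer $s(q)$, which is Lipschitz in $q$. On each compact interval of scales, $h(q,s)-h(q)$ is at least a positive constant times $(s-s(q))^2$. The function $h(q)$ is negative and strictly concave, and its derivative lies between two negative constants.*

## 4 Theoretical Studies

The conclusions below hold simultaneously for all sequential fits with the stated tolerance.

### 4.1 Selection Inconsistency

**Theorem 1.** *Fix $K\ge1$, $r\ge2$ and numbers*
$$7/16=q_0<q_1<\dots<q_K\le9/16$$
*whose increments are strictly decreasing. There is a strong signal of rank $r$ such that, for every fixed $\alpha>0$, if $\sigma\to0$ and $\eta\to0$, then*
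$$(H_k,s_k)\xrightarrow{P}\big(h(q_k),s(q_k)\big),\qquad 0\le k\le K .$$

Since $h$ is decreasing and strictly concave, every strictly decreasing convex sequence that starts at $h(7/16)$ and stays above $h(9/16)$ has the form $h(q_k)$. Each such sequence therefore occurs at rank two, and at every higher rank with the same limiting scale estimates.

The restriction $r\ge2$ is necessary. For a signal of rank at most one, Lemma 2 in the Appendix gives $H_k\to h(1)$ for every fixed $k\ge1$. The same argument shows that the joint minimum of (2) over rank $k$ tends to $h(1)$ for every fixed $k\ge r$. Thus the continuing improvements in Theorem 1 are caused by deflation.

The rank-two signal is a block version of the table $(x_a-x_b)$. The best step clears one row and one column of this table and leaves a smaller table of the same form.

**Corollary 1.** *Fix $\alpha>0$ and $r_{\max}\ge3$, and let $\sigma,\eta\to0$. If $\lambda\to0$, there is a strong signal of rank two with $P(\hat r=r_{\max})\to1$. For every other deterministic sequence $\lambda$, there is a strong signal of rank two with $\limsup P(\hat r=0)=1$.*

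### 4.2 The Size of the Error

Theorem 1 follows a fixed number of steps. At rank three we can follow polynomially many.

**Theorem 2.** *Fix $\alpha>0$, and let $K=K_n\to\infty$ satisfy $\max\{1/n,\sigma,\eta^2\}\le K^{-250}$. There are a strong signal of rank three and numbers $2/5\le q_0<\dots<q_K=1$, with increments in $[1/(3K),1/K]$ for large $n$, such that with probability tending to one,*
$$|H_k-h(q_k)|\le K^{-2},\qquad |s_k-s(q_k)|\le K^{-1},\qquad 0\le k\le K. \tag{5}$$

**Corollary 2.** *Fix $\alpha>0$, and suppose that $\lambda\to0$ and $\max\{1/n,\sigma,\eta^2\}=o(\lambda^{250})$. There is a constant $c_\alpha>0$ such that:*

1. *for one strong signal of rank three, $P(\hat r\ge\min\{r_{\max},c_\alpha/\lambda\})\to1$;*
2. *for another strong signal of rank three, $P(\hat r=0)\to1$.*

Part 1 matches (4). In this range of penalties, knowing that the signal has rank three improves the universal bound on $\hat r$ by at most a constant factor.

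Smaller penalties do not help. For example, take $\sigma=O(n^{-1/2})$, $\eta=O(n^{-1/4})$ and the original DICMR penalty. The proof of part 1, with $K=\lceil n^{1/501}\rceil$, gives a rank-three signal for which $\hat r\ge\min\{r_{\max},n^{1/501}\}$ with probability tending to one.

### 4.3 Signals Without Zero Entries

The preceding signals vanish on a positive fraction of the cells, and their nonzero entries are much larger than the noise. Neither property is needed for overestimation. Let $e=(2,1)^\top/\sqrt5$ and $f=(1,-2)^\top/\sqrt5$.

**Theorem 3.** *For each $\alpha>0$ there is $\epsilon_\alpha>0$ with the following property. Fix $\epsilon\in(0,\epsilon_\alpha]$, and let $\theta=\theta_n\ge1$. Split the rows and columns into halves, and let $L$ be constant on the four blocks, with values*
$$\sigma(\theta ee^\top+\epsilon ff^\top).$$
*If $\eta\to0$, then for every $k\ge1$ there is $c_k>0$ such that $P(H_k\le H_{k-1}-c_k)\to1$. Consequently $P(\hat r=r_{\max})\to1$ whenever $r_{\max}$ is fixed and $\lambda\to0$. If $\theta\to\infty$, then also $s_0\xrightarrow{P}\infty$.*

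The last property says that the true scale is negligible compared with the scale estimated at rank zero. This is the signal strength condition in Theorem 1 of Roy et al. (2025). That condition therefore does not prevent overestimation at rank two.

## 5 Conclusion

For globally optimized sequential DPD fits, the comparison of ranks zero and one does not represent higher ranks. Strong signals of all ranks $r\ge2$ can share the same limiting objective values over any fixed number of steps, and no deterministic penalty in (3) is consistent at rank two. A general consistency theorem must change the fit or restrict the signals further.

Some questions remain open. The exponent $250$ has not been optimized, and we do not know whether Corollary 2 holds at rank two. We have not analysed the local iterations used in software. Nor do our examples cover the stronger condition that the scale estimated at rank $r-1$ dominates the true scale.

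## A Appendix: Proofs of the Results

### A.1 Proof of Lemma 1 and Removal of the Noise

*Proof of Lemma 1.* Since $sz'(s)=z(1-z^2)$,
$$s^{\alpha+1}\partial_sh(q,s)=\gamma_1q\,z(z^2+\alpha-1)-\alpha\gamma_0 .$$
The function $z(z^2+\alpha-1)$ has a positive derivative wherever it is positive. The right side is negative at $z=0$. It is positive at $z=1$, because
$$\gamma_0/\gamma_1=\alpha(1+\alpha)^{-3/2}\le2\cdot3^{-3/2}<2/5 .$$
So there is a unique zero $s(q)$. It is simple, and it is smooth and strictly decreasing in $q$. Quadratic growth follows by compactness, and $h(q)<0$ because $h(q,s)<0$ for large $s$. Finally, $h'(q)=-\gamma_1s^{-\alpha}z(s)$ at $s=s(q)$. The derivative of $\log(s^{-\alpha}z)$ with respect to $\log s$ is $1-z^2-\alpha<0$ there. Hence $h'$ is strictly decreasing. ∎

Write $R^k=L-M^k$ and
$$\phi_s(x)=\exp\Big\{-\frac{\alpha x^2}{2\sigma^2(s^2+\alpha)}\Big\},\qquad W_s(R)=\frac1{np}\sum_{i,j}\phi_s(R_{ij}).$$

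**Lemma 2.** *Let $1\le K\le\sqrt n$ and $K\eta\to0$. There are a compact interval $I\subset(0,\infty)$, depending only on $\alpha$ and containing every $s(q)$, and a number $\zeta=O(\eta+\sqrt{K/n}\log n)$, such that the following hold for all $k\le K$ with probability tending to one.*

*(a) If $s_k\notin I$, then $H_k>h(2/5)/2$.*

*(b) If $s_k\in I$, then for all $s\in I$ and all $F$ of rank at most one,*
$$|H_k-h(W_{s_k}(R^k),s_k)|\le\zeta,\qquad H_k\le h(W_s(R^{k-1}-F),s)+\zeta, \tag{6}$$
$$W_{s_k}(R^k)\ge W_{s_k}(R^{k-1}-F)-\zeta. \tag{7}$$
*For $k=0$, read $L$ in place of $R^{k-1}-F$.*

*(c) If $\inf_sW_s(L)\ge2/5$, then $H_k\le h(2/5)+o(1)$ and $s_k\in I$ for all $k$. The same holds for $k\ge1$ if $\inf_sW_s(L-F)\ge2/5$ for some $F$ of rank one.*

*Proof.* For fixed $M$ and $s$, the exponential in (2) has expectation $z(s)\phi_s(L_{ij}-M_{ij})$. It is a mixture over $t$ of the indicators $1\{(X_{ij}-M_{ij})^2\le t\}$.

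We use Warren's bound: $m$ real polynomials of degree at most $d$ in $D\le m$ variables have at most $(8\mathrm e\,dm/D)^D$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Writing $M=UV^\top$ with $K$ columns in each factor, apply it with $m=np$, $d=4$ and $D=K(n+p)+1$. For fixed $X$, there are $\exp\{O(Kn\log n)\}$ possible arrays of indicators. By symmetrization and Hoeffding's inequality, the expected maximal deviation of their averages is $O(\sqrt{K\log n/n})$. Thus, with probability tending to one,
$$|H(M,s)-h(W_s(L-M),s)|\le\gamma_1s^{-\alpha}\sqrt{K/n}\,\log n \tag{8}$$
for all $s>0$ and all $M$ of rank at most $K$.

For small $s$, (8) gives $H(M,s)>0$. For large $s$, use $H(M,s)\ge-\gamma_1s^{-\alpha}$. This proves (a). Definition 1 and (8) give (6), and taking $s=s_k$ gives (7) after enlarging $\zeta$. For (c), compare with the scale $s(2/5)$, use $H_k\le H_{k-1}+\eta$, and apply (a). ∎

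From now on we fix a sequence of data matrices satisfying (8), together with sequential fits. Any further randomness is auxiliary sampling of rows and columns.

### A.2 Proof of Theorem 1

**The table.** Regard the off-diagonal cells of an $m\times m$ table as edges of a bipartite graph on its rows and columns. A cycle is *balanced* if the products of the entries on its two alternating matchings are equal. Call the table *admissible* if it vanishes exactly on the diagonal and has no balanced cycle.

Take algebraically independent $x_1,\dots,x_m\in[0,1]$. The table $(x_a-x_b)$ has rank two, and we claim that it is admissible. Suppose a cycle of length $2l$ were balanced. By unique factorization of polynomials, its two disjoint matchings would be transposes of each other. They would then be $\{(a,\pi a)\}$ and $\{(\pi a,a)\}$ for a permutation $\pi$ of $l$ indices. Since they form one cycle, $\pi^2$ is an $l$-cycle. A square is an even permutation, so $l$ is odd. The two products then differ by the factor $(-1)^l=-1$, a contradiction.

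Among tables with zero diagonal, admissibility is an open condition and nonsingular tables are dense. Move from $(x_a-x_b)$ to a nearby nonsingular table, one entry at a time. The rank changes by at most one at each move. So for $m\ge r$ there is an admissible table $A$ of rank $r$ with entries bounded by $3$.

**The weights.** Put $\nu=3/(4(m-1))$, and define $\mu_1,\dots,\mu_K$ successively by
$$\nu\{(m-k-1)\mu_k+\Sigma_k\}=q_k-q_{k-1},\qquad \Sigma_k=\tfrac34-\sum_{a=1}^k\mu_a . \tag{9}$$
Let $\mu_a=\Sigma_K/(m-K)$ for $K<a\le m$, so that $\Sigma_k=\sum_{a>k}\mu_a$. As $m\to\infty$, we have $\mu_k\to\frac43(q_k-q_{k-1})$ for $k\le K$, and these limits sum to at most $1/6$. We can therefore fix $m\ge\max\{K+4,r\}$ such that
$$\mu_1>\dots>\mu_K>\mu_{K+1}>0,\qquad \Sigma_K>3\mu_1 .$$

Give columns $1,\dots,m$ the weight $\nu_b=\nu$. Add to $A$ a zero row and a zero column, with index $0$ and weights $\mu_0=1/4$ and $\nu_0=1-m\nu$. Obtain $L$ by repeating row $a$ of the table $n\mu_a+O(1)$ times and column $b$ of the table $p\nu_b+O(1)$ times. This is a strong signal of rank $r$.

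Give cell $(a,b)$ the weight $\mu_a\nu_b$. Let $A^k$ be $A$ with rows and columns $1,\dots,k$ set to zero, except that their diagonal entries are set to $\infty$. We do not distinguish $+\infty$ from $-\infty$. The zeros of $A^0$ have weight $7/16$, and by (9) the zeros of $A^k$ have weight $q_k$. Let $T^k$ equal $A$ on the cells $(k,b)$ and $(a,k)$ with $a,b>k$, equal $\infty$ at $(k,k)$, and vanish elsewhere.

**Lemma 3.** *Let $1\le k\le K$, and let $T$ be an entrywise limit in $\mathbb R\cup\{\infty\}$ of tables $uv^\top$. The cells on which $T$ equals $A^{k-1}$ have weight at most $q_k$, with equality only if $T=T^k$.*

*Proof.* We measure the gain over $T=0$ in units of $\nu$. Put $m'=m-k+1$. By (9), the claimed maximal gain is $m'\mu_k+\Sigma_k-2\mu_k$.

*The active block.* Call the indices $k,\dots,m$ active. Join active row $a$ to active column $b\ne a$ when $T_{ab}=A_{ab}$. Any cycle would be balanced, so this graph is a forest. If row $a$ and column $b$ lie in one component, multiplying ratios along a path shows that $T_{ab}$ is finite and nonzero. Call an active index $a$ *spoiled* if $T_{aa}\neq0$.

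Root the component $\mathcal C$ of row $k$ at that row. Suppose that $t$ other components contain a column. Root each of them at a column, using column $k$ where possible. All remaining components are isolated rows. Let $P(b)$ be the parent row of a non-root column $b$. Counting each edge at its child, the gain in the active block is $m'\mu_k+\Sigma_k-D$, where
$$D=t\mu_k+\sum_{\substack{a>k\\ \text{row $a$ isolated}}}\mu_a+\sum_{b\text{ non-root}}(\mu_k-\mu_{P(b)})+\sum_{a\text{ spoiled}}\mu_a .$$
All terms are nonnegative. We show that $D\ge2\mu_k$, with equality only if $T=T^k$ on this block.

*Case $t=0$.* Every column is in $\mathcal C$, so each row $a>k$ is isolated or spoiled. Thus $D\ge\Sigma_k>2\mu_k$.

*Case $t\ge2$.* Here $D\ge2\mu_k$. Equality requires that $t=2$, that no row $a>k$ is isolated, that nothing is spoiled, and that all non-root columns are joined to row $k$. Then every active row has an edge. Along a subsequence, one active column $b$ has the largest $|v_b|$. If $(b,c)$ is an edge, then $|T_{bb}|\ge|T_{bc}|>0$. So $b$ is spoiled, and equality is impossible.

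*Case $t=1$ with $k$ spoiled.* Again $D\ge2\mu_k$. At equality, all non-root columns are joined to row $k$. Hence column $k$ is the root and the only column of the second component. Each row $a>k$ is neither isolated nor spoiled, so it lies outside $\mathcal C$ and is joined to column $k$. From $T_{aa}=0\ne T_{ka}$ we get $u_a/u_k\to0$. Therefore $T_{ab}=0$ for $a,b>k$ and $T_{kk}=\infty$, as required.

*Case $t=1$ with $k$ unspoiled.* Column $k$ is the root of the second component $\mathcal D$. For a row $a$ in $\mathcal D$, the relation $T_{kk}=0\ne T_{ak}$ gives $u_k/u_a\to0$. So row $a$ of $T$ is nonzero on the columns of $\mathcal C$ as well as those of $\mathcal D$, and $a$ is spoiled.

If every row $a>k$ is isolated or spoiled, then $D>\Sigma_k>2\mu_k$. Otherwise, consider any index $a>k$ that is neither. Its row is in $\mathcal C$, so its column is a non-root column of $\mathcal D$. This column contributes at least $\mu_k-\mu_{a^*}>0$ to $D$, where $a^*$ is the heaviest row of $\mathcal D$. Thus every index above $k$ makes a positive contribution, and there are at least three such indices. Since $a^*$ contributes $\mu_{a^*}$, we obtain $D>\mu_k+(\mu_k-\mu_{a^*})+\mu_{a^*}=2\mu_k$.

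*The remaining cells.* Outside the active block, $T$ can gain only at a *corner*, meaning a cell $(a,a)$ with $1\le a<k$ and $T_{aa}=\infty$. If also $T_{ab}\ne0$ for some $b\notin\{0,a\}$, that lost zero cancels the gain. At most one corner lacks such a cell, since $T_{aa}=T_{bb}=\infty$ is incompatible with $T_{ab}=T_{ba}=0$.

Suppose $(a,a)$ is an uncancelled corner. Then $v_b/v_a\to0$ for all active $b$. Every active row $c$ with an edge therefore has $T_{ca}=\infty$ and loses a further $\mu_c$. Together with the isolated rows counted in $D$, these losses are at least $\Sigma_k>2\mu_k+\mu_a$. The total gain is then below the claimed maximum.

If all corners are cancelled, the bound follows. Equality requires that $T=T^k$ on the active block, that each corner row loses exactly one zero, and that no other zero is lost. But for a corner, $T_{ka}=0$ and $T_{aa}=\infty$ would force $T_{ab}=\infty$ for all $b>k$. So there is no corner, and no zero outside the active block is lost. Finally, for $1\le a<k$, the values $T_{ak}=T_{ka}=0$ and $T_{kk}=\infty$ give $T_{aa}=0$. ∎

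**From the table to the data.** Say that a sequence of real tables $B$ is *at stage $k$* if $B_{ab}=A^k_{ab}+o(\sigma)$ wherever $A^k$ is finite, and $|B_{aa}|\to\infty$ for $1\le a\le k$. For any sequence of scales $s\in I$, put
$$w(B)=\sum_{a,b}\mu_a\nu_b\,\phi_s(B_{ab}).$$
At stage $k$ we have $w(B)\to q_k$.

Let $B$ be at stage $k-1$, and let $F$ be a sequence of tables of rank at most one. We claim that
$$\limsup w(B-F)\le q_k,\quad\text{and if } w(B-F)\to q_k \text{ then } B-F\text{ is at stage }k. \tag{10}$$
Indeed, along a subsequence with $F\to T$, a cell contributes to the limit only if $T$ equals $A^{k-1}$ there. Lemma 3 gives the inequality. In the case of equality it gives $F\to T^k$, and then $\phi_s(B_{ab}-F_{ab})\to1$ on every zero of $A^k$. So $B-F=o(\sigma)$ on those cells. For $a,b>k$ we get $F_{aa}=o(\sigma)$, and hence $F_{ab}=F_{aa}F_{kb}/F_{ka}=o(\sigma)$. This proves (10).

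Now sample one row from each group of repeated rows, and one column from each group of repeated columns, uniformly and independently. Let $B^k$ be the resulting subtable of $R^k$. Then $\mathbb E\,w(B^k)=W_s(R^k)+o(1)$. By Lemma 2(c), all $s_k$ lie in $I$. We show by induction that $B^k$ is at stage $k$ in probability. This is clear for $k=0$.

For the inductive step, consider the block-constant rank-one matrix $G$ whose table is $uv^\top$ with
$$u_k=1,\quad u_a=\sigma^2A_{ak},\quad v_k=\sigma^{-2},\quad v_b=A_{kb}\qquad(a,b>k),$$
and all other coordinates zero. Subtracting it takes stage $k-1$ to stage $k$. Hence $W_s(R^{k-1}-G)\to q_k$ for every sequence $s\in I$, and (7) gives $\liminf\mathbb E\,w(B^k)\ge q_k$ at $s=s_k$.

Applying (10) along almost surely convergent subsequences gives $(w(B^k)-q_k)_+\to0$ in probability. Since $w$ is bounded, it follows that $w(B^k)\to q_k$ in probability. The second part of (10) completes the induction.

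Finally, (6) with $F=G$ and $s=s(q_k)$ gives
$$H_k=h(q_k,s_k)+o(1)\le h(q_k)+o(1).$$
For $k=0$ the same follows from $W_s(L)\to q_0$. Lemma 1 now gives both limits. ∎

### A.3 Proof of Corollary 1

Apply Theorem 1 with $r=2$ and $K=r_{\max}$. If $\lambda\to0$, the criterion converges to the strictly decreasing sequence $h(q_k)$. Otherwise $\lambda\ge\lambda_0>0$ along a subsequence. Choose $q_K$ so close to $q_0$ that $h(q_0)-h(q_K)<\lambda_0\min_{s\in I}s^{-\alpha}$. Along that subsequence, $k=0$ is the unique minimizer with probability tending to one. ∎

### A.4 Proof of Theorem 2

Throughout, $K$ is large, and implied constants do not depend on $K$ or on the step $k$. Put $\delta=K^{-32}$ and $\tau=\sqrt\sigma\le K^{-125}$. Our assumptions give $\zeta\le K^{-120}$, and $\phi_s(x)\le\delta$ whenever $s\in I$ and $|x|>\tau$.

**The signal.** For $1\le a\le K$ let
$$t_a=\frac aK,\qquad \mu_a=\frac1{K+a},\qquad \nu_a=\frac{K+a}{2K^2},$$
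and put $\mu_{K+1}=0$ and $\beta=1-1/(2K)$. For $a\le K$, both weights lie in $[1/(2K),1/K]$, and $\mu_a\nu_a$ does not depend on $a$. Moreover,
$$\mu_{a+1}\le\beta\mu_a,\qquad \mu_a-\mu_{a+1}\ge K^{-2}/4,\qquad \nu_b-\nu_a\ge K^{-2}/2\quad(b>a).$$

Take disjoint row groups of sizes $\lfloor n\mu_a\rfloor$ and disjoint column groups of sizes $\lfloor p\nu_c\rfloor$. Rounding errors are far below $\delta$ and are absorbed in the error terms. Within each column group, assign equally spaced points $y_j$ running through $[2,3]$. For row $i$ in group $a$ and column $j$ in group $c$, set
$$L_{ij}=\ell_a(j)=(t_a-t_c)(y_j-t_a).$$
Set $L_{ij}=0$ elsewhere, and $\ell_a(j)=0$ for ungrouped columns. The nonzero entries have absolute value in $[1/K,3]$.

The row factors are $(1,t_a,t_a^2)$ and the column factors are $(-t_cy_j,\ t_c+y_j,\ -1)$. Their normalized Gram matrices have positive definite limits. So $L$ is a strong signal of rank three.

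Let $Z_k$ consist of the zero cells of $L$ and all cells in row groups $1,\dots,k$, and put $q_k=|Z_k|/(np)$. Since $\sum\mu_a<\log2$ and $\sum\nu_a\to3/4$, these numbers have the stated properties. By Lemma 2(c), all $s_k$ lie in $I$.

**A separation property.** For distinct $a,b,c$ and $(\xi,\xi')\ne0$, at most $K^{-120}p$ columns of group $c$ satisfy
$$|\xi\ell_a(j)+\xi'\ell_b(j)|\le2\tau(|\xi|+|\xi'|). \tag{11}$$
To see this, normalize $\max(|\xi|,|\xi'|)=1$. The expression inside the absolute value is affine in $y_j$, and it has absolute value at least $K^{-2}$ at $t_a$ or at $t_b$. If (11) holds anywhere in $[2,3]$, its slope is at least $K^{-2}/4$ in absolute value. So (11) holds only on an interval of length at most $32K^2\tau$.

**Regular rows and columns.** At step $k$, write $F^k=uv^\top$. The *score* of a row or column is the average of $\phi_{s_k}(R^k_{ij})$ along it. Say that a number $x$ *fits* the cell $(i,j)$ if $L_{ij}\ne0$ and $|L_{ij}-u_ix|\le2\tau$. Two rows $i,i'$ from different groups *collide* in column $j$ if some $x$ fits both of their cells there. A collision implies (11) with $(\xi,\xi')=(u_{i'},-u_i)\ne0$. So a given pair collides in at most $K^{-119}p$ columns.

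Call row $i$ *regular* if, at every step, changing $u_i$ cannot raise its score by more than $\delta$. Call column $j$ *regular* if the same holds for $v_j$ and, at every step, at most $K^{-70}n^2$ pairs collide in it. All the $u_i$ can be changed simultaneously without raising the rank, and so can all the $v_j$. Hence (7) bounds the average possible improvement at each step by $\zeta$. By Markov's inequality, at most a fraction $\delta$ of the rows, and of the columns, is irregular.

In a regular column, at most one group contains more than $K^{-35}n$ cells fitted by $v_j$. Therefore
$$\text{in a regular column, all but $\delta n$ of the cells fitted by $v_j$ lie in one group.} \tag{12}$$

**The induction.** Define the deficit
$$d_k(i,j)=\{1-\phi_{s_k}(R^k_{ij})\}\,1\{(i,j)\in Z_k\}.$$
Write $d_k(i,\cdot)$, $d_k(\cdot,j)$ and $\bar d_k$ for its row, column and overall averages. Note that $d_0=0$.

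The inequality $1-\mathrm e^{-ax}\le\max(1,a)(1-\mathrm e^{-x})$, valid for $a,x\ge0$, gives a constant $C_1$ such that
$$1-\phi_s\le(1+C_1|s-s'|)(1-\phi_{s'}),\qquad s,s'\in I.$$
If (5) holds at steps $k-1$ and $k$, this factor for $(s_k,s_{k-1})$ is at most $\Lambda=1+C_2/K$, where $C_2$ depends only on $\alpha$.

We prove by induction that (5) and the following statements hold at each step. Here $i$ is any regular row in a group above $k$, and $j$ is any regular column:
$$|F^k_{ij}|\le K^{-13}\sigma, \tag{13}$$
$$d_k(i,\cdot)\le\Lambda d_{k-1}(i,\cdot)+4\delta,\qquad d_k(\cdot,j)\le\Lambda d_{k-1}(\cdot,j)+K^{-4},\qquad \bar d_k\le\Lambda\bar d_{k-1}+K^{-23}. \tag{14}$$

At $k=0$ only (5) is needed. It follows from $W_s(L)=q_0+O(\delta)$, (6) and Lemma 1. Suppose the statements hold before step $k$. Since $\Lambda^K=O(1)$, for regular rows $i$ in groups $a\ge k$ and regular columns $j$ we have
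$$d_{k-1}(i,\cdot)=O(K^{-31}),\qquad d_{k-1}(\cdot,j)=O(K^{-3}),\qquad \bar d_{k-1}=O(K^{-22}), \tag{15}$$
$$|R^{k-1}_{ij}-L_{ij}|\le K^{-12}\sigma . \tag{16}$$
In particular, on these cells $|R^k_{ij}|\le\tau$ implies $|L_{ij}-u_iv_j|\le2\tau$.

*Step 1: the objective value.* Let $Y$ be the contribution to $W_{s_k}(R^k)$ of the cells outside $Z_k$, so that $W_{s_k}(R^k)=q_k-\bar d_k+Y$. We claim that
$$Y\le\beta\bar d_k+O(K\delta). \tag{17}$$

Sample one row $i_a$ from each group $a\ge k$, and give it weight $\mu_a$. All sampled rows are regular except with probability $O(K\delta)$. Discard the irregular columns and those in which two sampled rows collide. These form a fraction $O(\delta)$. In each remaining column, $v_j$ fits at most one sampled cell, and an unfitted cell outside $Z_k$ has $\phi_{s_k}\le\delta$.

Call a cell of $Z_k$ *lost* if $|R^k_{ij}|>\tau$. Its deficit is then at least $1-\delta$. Let $a^*$ maximize $|u_{i_a}|$. If any sampled cell is fitted in a column of group $a^*$, then $|u_{i_{a^*}}v_j|\ge1/K-2\tau$, so the zero cell in row $i_{a^*}$ is lost.

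A fitted cell outside $Z_k$ has row weight at most $\beta\mu_k$. If its column is not in group $k$, the cell of row $i_k$ in that column is unfitted and hence lost, and we charge the fitted cell to it. If $a^*=k$, the same charge is available in column group $k$.

If $a^*\ne k$, the fitted cells of column group $k$ contribute at most $\beta\mu_k\nu_k=\beta\mu_{a^*}\nu_{a^*}$. Every remaining column of group $a^*$ contains a lost cell, not yet charged, of row weight at least $\mu_{a^*}$. It is the zero cell if some cell is fitted, and the cell in row $i_k$ otherwise. We charge column group $k$ to these cells. Averaging over the sample proves (17), and therefore
$$W_{s_k}(R^k)\le q_k-\bar d_k/(2K)+O(K\delta). \tag{18}$$

Let $G$ equal $L$ on row group $k$ and vanish elsewhere. It has rank one and vanishes on $Z_{k-1}$. By (16),
$$W_s(R^{k-1}-G)\ge q_k-(1+C_1|s-s_{k-1}|)\bar d_{k-1}-O(K^{-24}),\qquad s\in I. \tag{19}$$
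Using (18), and (19) at $s=s(q_k)$, in (6), we get
$$h(q_k,s_k)-O(K^{-22})\le H_k\le h(q_k)+O(K^{-22}).$$
Lemma 1 now gives (5) at step $k$. Using (18) and (19) in (7) gives the preliminary bound $\bar d_k=O(K^{-21})$.

*Step 2: most coordinates of $u$.* In each column group $c\ne k$, choose a regular column $j_c$ minimizing $d_{k-1}(\cdot,j)+d_k(\cdot,j)$. These minima sum to $O(K)(\bar d_{k-1}+\bar d_k)=O(K^{-20})$. Call a regular row *good* if $d_{k-1}(i,j_c)+d_k(i,j_c)\le K^{-14}$ for all $c\neq k$. All but a fraction $O(K^{-6})$ of the rows are good.

For a good row in group $k$, we have $R^k_{ij_c}=O(K^{-7}\sigma)$. By (16),
$$u_iv_{j_c}=\ell_k(j_c)+O(K^{-7}\sigma).$$
Rescale $u$ and $v$ so that $u_i=1$ for one such row. Then $|v_{j_c}|\ge1/(2K)$ for every $c\ne k$. Every good row outside group $k$ has a cell $(i,j_c)\in Z_{k-1}$, and there $u_iv_{j_c}=R^{k-1}_{ij_c}-R^k_{ij_c}=O(K^{-7}\sigma)$. Hence, for all good rows,
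$$u_i=1\{i\text{ is in group }k\}+O(K^{-6}\sigma). \tag{20}$$

*Step 3: every regular column.* Let $Q_j$ be the fraction of column $j$ that lies in $Z_k$. The function $\phi_s$ has Lipschitz constant $O(1/\sigma)$. By (16) and (20), replacing $v_j$ by $\ell_k(j)$ would give a score of at least
$$Q_j-\Lambda d_{k-1}(\cdot,j)-O(K^{-6}). \tag{21}$$
By regularity, the actual score also satisfies (21), so it is at least $Q_j-O(K^{-3})$.

Suppose that $|v_j-\ell_k(j)|>2\tau$. Then the cells of all good rows of group $k$ in this column are lost. By (12), the score is at most $Q_j-\mu_k+\mu_{k+1}+O(K^{-6})$. This is a contradiction, since $\mu_k-\mu_{k+1}\ge K^{-2}/4$. So every regular column satisfies
$$|v_j-\ell_k(j)|\le2\tau. \tag{22}$$

*Step 4: every regular row in a group $b>k$.* Let $Q_i$ be the fraction of row $i$ that lies in $Z_k$. Comparing with $u_i=0$ shows that its score is at least
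$$Q_i-\Lambda d_{k-1}(i,\cdot)-\delta. \tag{23}$$
By (16) and (22), in a regular column the inequality $|R^k_{ij}|\le\tau$ implies
$$|\ell_b(j)-u_i\ell_k(j)|\le2\tau(1+|u_i|).$$
By (11), this holds in at most $\delta p$ columns of the groups other than $b$ and $k$. In group $b$ it requires $|u_i|<1$, and in group $k$ it requires $|u_i|>1$.

If $|u_i|\ge1$, the score would be at most $Q_i-\nu_b+\nu_k+O(\delta)$, contradicting (23) and (15). So $|u_i|<1$, and the cells outside $Z_k$ contribute at most $3\delta$ to the score. With (23), this proves the first inequality of (14).

It follows that some regular column of group $b$ has $d_{k-1}(i,j)+d_k(i,j)=O(K^{-30})$. There $u_iv_j=O(K^{-15}\sigma)$ and $|v_j|\ge1/(2K)$, so $u_i=O(K^{-14}\sigma)$. Since $|v_j|\le4$ on all regular columns, (13) follows.

*Step 5: closing the induction.* By (13) and (16), a cell outside $Z_k$ in a regular row and a regular column has $|R^k_{ij}|>\tau$. The cells outside $Z_k$ therefore contribute $O(\delta)$ to the score of each regular column, and $Y=O(\delta)$. Now (21) gives the second inequality of (14). The third follows from (7) and (19) at $s=s_k$. ∎

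### A.5 Proof of Corollary 2

By Theorem 2 and Lemma 1, there are constants $c,C>0$, depending only on $\alpha$, such that with probability tending to one, for $1\le k\le K$,
$$c/K\le H_{k-1}-H_k\le C/K,\qquad s_k^{-\alpha}\ge c,\qquad ks_k^{-\alpha}-(k-1)s_{k-1}^{-\alpha}\le C .$$
The last bound uses $|s_k-s_{k-1}|=O(1/K)$.

For part 1, take $K=\lceil c/(2C\lambda)\rceil$. The criterion is then strictly decreasing for $0\le k\le K$, so $\hat r\ge\min\{r_{\max},K\}$.

For part 2, take $K=\lceil(\gamma_1+2C/c)/\lambda\rceil$. For $1\le k\le K$, the criterion exceeds $H_0$ by at least $k(c\lambda-C/K)>0$. For $k>K$ it is positive, while $H_0<0$. Hence $\hat r=0$. ∎

### A.6 Proof of Theorem 3

By scaling, take $\sigma=1$. For $s\in I$ put $\kappa=\alpha/(2(s^2+\alpha))$, which lies in a compact subset of $(0,1/2)$. Let
$$\rho(x)=\frac{1-\phi_s(x)}{2\kappa},\qquad \psi(x)=\rho'(x)=x\exp(-\kappa x^2).$$
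Norms of tables are Frobenius norms. For a $2\times2$ table $A$, let $\omega(A)$ be the larger of the distances of its leading left and right singular vectors from $\{\pm e,\pm f\}$.

**Lemma 4.** *There is $\epsilon_1>0$ such that the following holds uniformly in $s\in I$. Let $A$ have singular values $\theta_1>\theta_2>0$ with $\theta_2\le\epsilon_1\min(1,\theta_1)$, and let $\omega(A)\le\epsilon_1$. Then $J(T)=\sum_{a,b}\rho(A_{ab}-T_{ab})$ has a minimizer $T$ over tables of rank at most one, and every such table $T'$ satisfies*
$$J(T')\ge J(T)+\tfrac1{32}\min(1,\|T'-T\|^2). \tag{24}$$
*The singular values of $E=A-T$ are of exact orders $\theta_2$ and $\theta_2^3$, and*
$$\omega(E)\le\omega(A)+O(\theta_2/\theta_1+\theta_2^2).$$

*Proof.* We have $\rho(x)\le x^2/2$, and $\rho''\ge1/2$ on $[-1/2,1/2]$. So $\rho(x)\ge\min(x^2/4,1/16)$. The truncated SVD has $J\le\theta_2^2/2$. Hence a minimizer exists, and $\theta_2\le\|E\|\le\sqrt2\,\theta_2$.

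Write $T=\vartheta uv^\top$ with unit vectors $u,v$. Then $\vartheta\ge\theta_1/2$, and $u,v$ are within $O(\theta_2/\theta_1)$ of the leading singular vectors of $A$. With $\psi$ applied entrywise, stationarity gives $\psi(E)v=0$ and $u^\top\psi(E)=0$. Therefore
$$\psi(E)=t\,\bar u\bar v^\top,$$
where $\bar u\perp u$ and $\bar v\perp v$ are unit vectors and $|t|\asymp\theta_2$.

Let $\Delta=T'-T$. Expanding $\det T'=0$ in the bases $(u,\bar u)$ and $(v,\bar v)$ gives
$$\vartheta\,|\bar u^\top\Delta\bar v|=|\det\Delta|\le\|\Delta\|^2/2 .$$
If all entries of $A-T'$ lie in $[-1/2,1/2]$, Taylor's theorem gives
$$J(T')-J(T)\ge-t\,\bar u^\top\Delta\bar v+\|\Delta\|^2/4\ge\|\Delta\|^2/8$$
for small $\epsilon_1$. Otherwise $J(T')\ge1/16\ge J(T)+1/32$. This proves (24).

Near zero, $\psi^{-1}(y)=y+\kappa y^3+O(|y|^5)$. With cubes taken entrywise,
$$E=t\,\bar u\bar v^\top+\kappa t^3\,\bar u^3(\bar v^3)^\top+O(|t|^5),$$
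$$\det E=\kappa t^4\,\bar u_1\bar u_2(\bar u_2^2-\bar u_1^2)\,\bar v_1\bar v_2(\bar v_2^2-\bar v_1^2)+O(t^6).$$
The set $\{\pm e,\pm f\}$ is closed under rotation by a right angle, and $|x_1x_2(x_2^2-x_1^2)|=6/25$ at each of its points. So $|\det E|\asymp\theta_2^4$, which gives the orders of the singular values. The leading singular vectors of $E$ are within $O(t^2)$ of $\pm\bar u$ and $\pm\bar v$, which gives the bound on $\omega(E)$. ∎

Subtracting the first term of the signal leaves entries of size at most $\epsilon$. By Lemma 2(c), $s_k\in I$ for every fixed $k\ge1$, and $H_1\le h(2/5)+o(1)$.

Put $A^0=\theta ee^\top+\epsilon ff^\top$. Let $A^k=A^{k-1}-T^k$, where $T^k$ is the minimizer in Lemma 4 at scale $s_k$. The smaller singular values $\epsilon^{(k)}$ of these tables satisfy $\epsilon^{(k)}\asymp(\epsilon^{(k-1)})^3$, so for small $\epsilon_\alpha$ they at least halve at each step. The ratio of the two singular values of $A^k$ is $O((\epsilon^{(k-1)})^2)$, and the increments of $\omega$ sum to $O(\epsilon)$. Thus the hypotheses of Lemma 4 hold at every step. For each fixed $k$, the norm $\|A^k\|$ is bounded away from zero uniformly in $n$.

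Sample one row and one column from each half, and let $B^k$ be the resulting subtable of $R^k$. We show by induction that $B^k-A^k\to0$ in probability. This holds for $k=0$. At step $k$, let $\tilde F$ be the sampled subtable of $F^k$, and form $J$ from $A^{k-1}$ and $s_k$. Apply (7) with the block-constant version of $T^k$. Since $\rho$ is bounded and Lipschitz, the induction hypothesis gives
$$\mathbb E\,J(\tilde F)\le J(T^k)+o(1).$$
By (24), $\tilde F-T^k\to0$ in probability, which completes the induction.

Suppose that $s_{k-1}\in I$. Let $F$ equal an entry of $A^{k-1}$ of largest absolute value on the corresponding block, and vanish elsewhere. This matrix has rank one. Subtracting it raises $W_{s_{k-1}}(R^{k-1})$ by an amount bounded away from zero. By (6), $H_k\le H_{k-1}-c_k$ for some $c_k>0$ and all large $n$. The only other case is $k=1$ with $s_0\notin I$. There the same conclusion follows from $H_0>h(2/5)/2$ and $H_1\le h(2/5)+o(1)$. The assertion about $\hat r$ follows because the penalty terms tend to zero.

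Finally, let $\theta\to\infty$ and fix $S>0$. Then $\sup_{s\le S}W_s(L)\to0$, so (8) gives $H(0,s)\ge\gamma_0S^{-\alpha}/2$ for all $s\le S$ and large $n$. On the other hand, $H_0\le\eta$, because $H(0,s)\to0$ as $s\to\infty$. Hence $s_0>S$ for large $n$. ∎
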